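# Exact learning curves and optimal in-degrees in sparse random networks with independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerebellar granule cells and mushroom body Kenyon cells receive only a handful of inputs each. We ask which in-degree is best for learning when neurons and examples are limited. First, we compute the limiting test error of ridge regression on random additive tasks, for i.i.d. inputs, bounded in-degrees and a bounded nonlinearity. The limit takes the input dimension $l\to\infty$, with the numbers of neurons and examples proportional to $\binom lk$. Second, we optimize the in-degree for binary inputs with coding level $p$ and noisy step or rectified linear neurons, with smoothly distributed weights and random thresholds. For interactions of large order $k$, and $l$ large in terms of $k$, the optimum is asymptotic to $k/(2p(1-p))$. Dense networks need at least $k^{1/2-o(1)}$ times as many neurons, and in-degree $k$ needs exponentially more. No wiring cost is assumed. With $p=1/2$, step neurons, Gaussian weights, broad thresholds and strong noise, the optimum is exactly 4 for pairwise interactions and 6 for triples.

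## 1 Introduction

A cerebellar granule cell has about four inputs, and a Kenyon cell has about seven. Theorists have tried to explain such numbers since Marr [2]. Litwin-Kumar et al. [3] recovered them by maximizing the dimension of the representation under a fixed budget of synapses. Simulations of information transmission and pattern separation also favor few inputs [4, 5].

Harris [1] connected the in-degree to function approximation. He showed that an infinitely wide random network with in-degree $d$ is an additive model of order $d$, and left open how this theory could make concrete predictions. Kernel methods have since been used to study coding levels [6] and structured connectivity [7], and a Hebbian theory treats the mixing of two sensory modalities [8]. However, the additive picture alone does not select a degree, since any $d\ge k$ allows interactions of order $k$. To compare degrees, we need the error of a finite network.

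In machine learning, this error is known exactly for dense random features on the sphere, in both linear [10] and polynomial [11] scalings. For sparse features there are upper bounds [9]. We know of no exact result at bounded in-degree.

Here we give one, and then solve for the best degree.

- **Learning curves.** For any i.i.d. inputs, bounded nonlinearity and finitely supported degree distribution, the limiting ridge error on random additive tasks is determined by a recursion on a Poisson tree (Theorem 1).
- **Optimal degree.** For binary inputs and noisy step or rectified linear neurons, with smooth weight distributions and random thresholds, the best degree for large order $k$ is about $k/q$. Here $q$ is the probability that an input differs between two stimuli, and $l$ is large in terms of $k$ (Theorem 2).
- **Low orders.** For balanced inputs, step neurons, Gaussian weights, broad thresholds and strong noise, the rule $d=2k$ is exact for $k=2,3$ (Proposition 4).

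The first proof combines resolvent recursions on sparse graphs [13] with the leave-one-out method for sample covariance matrices with dependent coordinates [14, 17]. The dependence of ridge error on the feature covariance has a familiar form [15], and the separation into low, critical and high orders follows the dense theory [11]. Tree recursions also appear in replica calculations for Gaussian processes on graphs [16]. Tuning an architecture to one order of the Boolean cube is an idea of Yang and Salman [12], who varied the depth of dense networks.

## 2 Background: Sparse features and interaction orders

The input $\mathbf x\in\mathbb R^l$ has i.i.d. coordinates with law $\pi$. Every square-integrable function has an orthogonal Hoeffding decomposition $f=\sum_{S\subseteq[l]}f_S$, where $f_S$ depends only on $\mathbf x_S$ and has mean zero in each of those variables [18, Ch. 8]. Let $H_k$ be the space of such functions of $k$ variables. Let $P_k$ project onto the terms with $|S|=k$, and define $P_{>k}$ and the like similarly. Norms of functions are $L^2$ norms.

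**Network.** We use the model of [1]. Each of $m$ independent neurons draws a degree $d\sim D$, a uniform neighborhood $\mathcal N$ of size $d$, and a function $\psi(\mathbf z)=h(\mathbf w^\intercal\mathbf z-b)$ of $d$ variables. The law of $(\mathbf w,b)$ given $d$ is invariant under permuting the weights. Neuron $i$ has feature $\phi_i(\mathbf x)=\psi_i(\mathbf x_{\mathcal N_i})$ and response
$$r_i=\phi_i(\mathbf x)+\sigma\xi_i .$$
The noises $\xi_i$ are i.i.d., bounded, centered and of unit variance. They are redrawn at every presentation.

**Task.** The target is a finite sum of additive terms,
$$f(\mathbf x)=\sum_{j\ge1}\binom lj^{-1/2}\sum_{|S|=j}\varepsilon_S\,g_j(\mathbf x_S), \tag{1}$$
with bounded $g_j\in H_j$ and independent uniform signs $\varepsilon_S$. A label $y$ equals $f(\mathbf x)$ plus independent centered noise of variance $\zeta_0$.

We call $g_j$ *visible* if it is orthogonal to the null space of $K_j=\mathbb E\big[\binom dj\,\psi_{[j]}\otimes\psi_{[j]}\big]$. For example, take step neurons with Gaussian weights and bias, with $\Pr(d\ge j)>0$. Then every $g_j$ is visible, because halfspaces determine a signed measure.

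**Readout.** Fix $k\ge1$ and put $N=\binom lk$. Given $n$ examples and $\lambda>0$, the readout $\hat{\mathbf a}$ minimizes
$$\sum_{\text{examples}}(y-\mathbf a^\intercal\mathbf r)^2+\lambda N\|\mathbf a\|^2 .$$
The test error $\mathcal E$ is the value of $(y-\hat{\mathbf a}^\intercal\mathbf r)^2$ on a new example, averaged over all randomness.

## 3 Learning curves of sparsely connected networks

Let $m/N\to\alpha$. Each set of $k$ inputs is then seen by a Poisson number of neurons, and each of these neurons also responds to other sets. This interference is described by a recursion.

Let $\Xi$ be a Poisson process of neurons $\psi$ whose intensity is $\alpha\binom dk$ times the law of a neuron. Put $\nu_\psi=\sigma^2+\|P_{>k}\psi\|^2$, and let $A$ range over the $k$-subsets of $[d]$. For $t>0$, consider the following equation in law for a random operator $0\preceq G\preceq I$ on $H_k$:
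$$G\overset{\rm law}{=}\left(I+\sum_{\psi\in\Xi}\frac{\psi_{[k]}\otimes\psi_{[k]}}{t^{-1}+\nu_\psi+\sum_{A\ne[k]}\langle\psi_A,G_{\psi,A}\,\psi_A\rangle}\right)^{-1}. \tag{2}$$
The $G_{\psi,A}$ are independent copies of $G$. With $\psi$ now a single neuron and $G_A$ further independent copies, define
$$e(t)=\mathbb E\langle g_k,Gg_k\rangle,\qquad F(t)=\alpha\,\mathbb E\left[1-\frac1{1+t\nu_\psi+t\sum_A\langle\psi_A,G_A\psi_A\rangle}\right]. \tag{3}$$

**Theorem 1 (Learning curves).** *Let $\pi$, the law of a neuron, the noise levels and the $g_j$ be independent of $l$. Assume that $D$ has finite support, $h$ is bounded, and $g_j$ is visible for each $j<k$. Let $l\to\infty$ with $m/N\to\alpha$ and $n/N\to\beta$, both in $(0,\infty)$. Then (2) has a unique solution for every $t>0$, the functions $e$ and $F$ are analytic, and*
$$\mathcal E\longrightarrow\frac{\beta}{t\,(\lambda+F'(t))}\,\big(e(t)+te'(t)+\zeta\big),\qquad \zeta=\zeta_0+\sum_{j>k}\|g_j\|^2, \tag{4}$$
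*where $t$ is the unique positive solution of $\lambda t+F(t)=\beta$.*

The proof is in Appendices A and B. Orders below $k$ are learned perfectly, and orders above $k$ act as label noise. The inputs may be discrete or continuous, $h$ may be discontinuous, and the weights need not be centered.

**Two comparisons.** Take binary inputs and $\|g_k\|=1$, so that $G$ is a scalar. If $d=k$ and $\sigma=0$, then (2) gives
$$e(\infty)=\exp\big(-\alpha\Pr[\psi_{[k]}\ne0]\big).$$
Suppose instead that $d$ is large, and formally replace the random sums in (2) by their means. With $W=\mathbb E\|P_k\psi\|^2$, this gives
$$1/e=1+\alpha W/(t^{-1}+\nu+We),$$
an equation of Marchenko–Pastur type, as in the dense theory. At $\nu=0$ it predicts $e(\infty)=(1-\alpha)_+$. Thus the dense formula can fail at bounded degree.

## 4 Optimal degrees of connectivity

We now specialize to binary inputs, as in classical models of the cerebellum.

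- **(B1)** Each input is active with probability $p\in(0,1)$ and is standardized to mean 0 and variance 1. Put $q=2p(1-p)$.
- **(B2)** The neurons are $\psi(\mathbf z)=h(d^{-1/2}\sum_jw_jz_j-b)$ with $h(z)=z^s\mathbf 1\{z>0\}$. Here $s=0$ (step) or $s=1$ (rectified linear). The threshold $b$ is independent of the weights. It has a bounded density $\rho$ that is bounded away from zero on some interval.
- **(B3)** The weights are i.i.d., with $\mathbb Ew^2=1$ and all moments finite. Their characteristic function $\chi$ is real-analytic on $(0,\infty)$ and decays faster than any power.

These laws do not depend on $d$, $k$ or $l$. Assumption (B3) covers Gaussian weights of any mean and log-normal weights, so all synapses may be excitatory. Centering the inputs amounts to a constant inhibition that cancels each neuron's mean drive.

The task has pure order $k$, with $g_k=z_1\cdots z_k$ and $\zeta_0=0$. By linearity and symmetry, its average error equals that of learning the single interaction $x_1\cdots x_k$.

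### 4.1 Fewer neurons

Fix $\sigma>0$ and a target error $\epsilon\in(0,1)$. Let $m^*(D)$ be the least number of neurons for which the best linear readout has expected error at most $\epsilon$. Write $m^*(d)$ when all degrees equal $d$. Let $m_{\rm opt}$ be the minimum of $m^*(D)$ over all distributions on $[l]$.

**Theorem 2 (Optimal degree).** *Assume (B1)–(B3) and fix $\delta\in(0,1/2)$. Call $d$ matched if $|qd/k-1|<\delta$. There are constants $\gamma,c,C>0$ such that the following hold for all large $k$ and all $l\ge l_0(k)$.*

1. *Some matched degree has $m^*(d)\le(1+\delta)m_{\rm opt}$, and $k^{s+1-\delta}\le m_{\rm opt}/N\le k^{s+1+\delta}$.*
2. *Every unmatched degree has $m^*(d)\ge k^\gamma m_{\rm opt}$. Every distribution attaining $m_{\rm opt}$ gives probability at least $1-\delta$ to matched degrees.*
3. *Every $d\ge Ck$, including $d=l$, has $m^*(d)\ge k^{1/2-\delta}m_{\rm opt}$. The degree $d=k$ has $m^*(k)\ge e^{ck}m_{\rm opt}$.*

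The proof, in Appendix C, shows that these costs are controlled by the power a neuron places at order $k$:
$$W_k(d)=\mathbb E\big[\|P_k\psi\|^2\mid d\big],\qquad W_k(D)=\sum_dD(d)W_k(d).$$

The mechanism is as follows. A threshold contains all frequencies. At high frequencies, heterogeneous weights scramble the phases, so that part of the response is white noise on the neuron's $2^d$ input patterns. The power of this white noise is distributed over orders as $\mathrm{Bin}(d,q)$. A sparse neuron therefore gathers its high-frequency power near order $qd$, whereas a dense neuron spreads it over many orders.

### 4.2 Fewer examples

The same degrees save data. Let $d^*$ maximize $W_k(d)$. Appendix C shows that it is matched for large $k$.

**Corollary 3.** *Assume (B1)–(B3) with step neurons and $\sigma>0$. For every finitely supported $D$ and all $\alpha,\lambda>0$, the limit (4) is at least $(1+\beta W_k(D)/\sigma^2)^{-2}$. For large $k$, the degree $d^*$ achieves a limit below $\epsilon$ with $\beta=5\sigma^2/(\epsilon W_k(d^*))$, $\alpha=\beta/2$ and $\lambda$ small.*

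Among degrees that do not grow with $l$, the gaps in Theorem 2 therefore hold for the number of examples too, up to a constant factor.

### 4.3 Pairs and triples

**Proposition 4.** *Let $p=1/2$, and take step neurons with standard Gaussian weights and $b$ uniform on $[-b_0,b_0]$. Suppose that $b_0$ and $\sigma$ exceed suitable absolute constants. Then for every $\epsilon\in(0,1)$ and all large $l$, the unique minimizer of $m^*(d)$ is $d=4$ when $k=2$, and $d=6$ when $k=3$.*

## 5 Discussion

In the model of Section 4, sparse connectivity would be preferred even if synapses were free. The best degree is at least about twice the smallest degree that can represent the task.

**Predictions.** Within this model, the optimal degree depends to leading order on just the interaction order and the input coding level. Sparser input activity calls for more inputs per neuron, and the degree distribution should be narrow. The values 4 and 6 are close to those of granule and Kenyon cells. This agreement is only suggestive, since we do not know which orders those circuits learn.

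**Limitations.** Our inputs are independent, while real afferents are correlated. Theorem 2 is asymptotic in $k$, and we have not estimated $l_0(k)$. It needs neuronal noise, although any fixed positive amount suffices. It does not cover equal weights, a single fixed threshold, or continuous inputs. Proposition 4 needs strong noise.

# Appendices

**Table of contents**

- Appendix A: The spectrum of a sparse network
- Appendix B: Ridge regression and the proof of Theorem 1
- Appendix C: Optimal degree results

Constants $c,C$ may change from line to line.

## A The spectrum of a sparse network

Regard the responses as vectors in $L^2(\mathbf x,\boldsymbol\xi)$, and define
$$\tilde r_i=P_{\ge k}\phi_i+\sigma\xi_i,\qquad T=\sum_i\tilde r_i\otimes\tilde r_i,\qquad \Pi=\sum_{|S|=k}g_k(\mathbf x_S)\otimes g_k(\mathbf x_S).$$

**Proposition 5.** *Fix a neuron law with finitely supported $D$ and $\mathbb E[(\operatorname{Var}\psi)^2]<\infty$, and let $m/N\to\alpha$. Then (2) has a unique solution, $e$ and $F$ are analytic, and in probability*
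$$\tfrac1N\operatorname{tr}\Pi(I+tT)^{-1}\to e(t),\qquad \tfrac1N\operatorname{tr}\,tT(I+tT)^{-1}\to F(t).$$
*The first limit also holds with $\sum_ir_i\otimes r_i$ in place of $T$.*

*Proof.* **The tree.** Build a random tree whose root is a set node. A set node has an independent copy of $\Xi$ as its children. A neuron has one child set node for each $A\ne[k]$.

Give each set node a copy of $H_k$, and each neuron a private orthogonal direction. Represent a neuron by the vector with components $\psi_A$ on its adjacent set nodes and $\sqrt{\nu_\psi}$ on its private direction. Truncate at the $L$th generation of set nodes, and let $T_L$ be the sum of the outer products of these vectors.

Gaussian elimination from the leaves shows that the root block of $(I+tT_L)^{-1}$ is obtained by iterating (2) from the leaf values $I$. Call it $G_L^+$. Deleting the leaf spaces gives the iteration from leaf values $0$, which we call $G_L^-$.

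**Uniqueness.** The right side of (2) is increasing in each $G_{\psi,A}$. Hence $G_L^-\uparrow G^-$ and $G_L^+\downarrow G^+$. Both limits solve (2), and any solution can be coupled to lie between them. The resolvent identity gives
$$\mathbb E\|G^+-G^-\|\le\alpha t^2\,\mathbb E\|P_k\psi\|^4\;\mathbb E\|G^+-G^-\|,$$
so $G^+=G^-$ for small $t$. For each $g\in H_k$, the functions $\mathbb E\langle g,G_L^\pm g\rangle$ are analytic and bounded by $\|g\|^2$ on $\operatorname{Re}t>0$. By Vitali's theorem their limits are analytic, so they agree for all $t>0$. Thus $G^+=G^-$. By uniqueness, the law of $G$ is invariant under permuting the $k$ variables, so the order in which a set is listed does not matter below.

**Comparison with the network.** Join each neuron to the $k$-subsets of its neighborhood, and explore this graph from a fixed set. A given neuron contains that set with probability $\mathbb E\binom dk/N$, so the neurons containing it converge to $\Xi$.

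While boundedly many inputs have been seen, the other inputs of each new neuron are unseen with probability $1-O(1/l)$. Also, the probability that some unexplored neuron contains $k+1$ seen inputs is $O(ml^{-k-1})=O(1/l)$. Hence the ball of depth $L$ converges in total variation to the truncated tree. With probability tending to one, no neuron in the ball shares more than $k$ inputs with any other neuron.

On this event, the remainder $P_{>k}\phi_i+\sigma\xi_i$ of a neuron in the ball is orthogonal to every other $\tilde r_j$, and serves as its private direction. Neurons outside the ball meet the space of the ball only in its leaf spaces. By the Schur complement formula, the compression of $(I+tT)^{-1}$ to the space of the ball is $(I+tT_L+M)^{-1}$, where $M\succeq0$ is supported on the leaves. Its root block therefore lies between $G_L^-$ and $G_L^+$.

Letting $l\to\infty$ and then $L\to\infty$ proves the first limit in expectation. For the second, use
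$$\operatorname{tr}\,tT(I+tT)^{-1}=\sum_i\left[1-\frac1{1+t\langle\tilde r_i,(I+tT-t\,\tilde r_i\otimes\tilde r_i)^{-1}\tilde r_i\rangle}\right]$$
and explore from a neuron in the same way.

Resampling one neuron changes either trace by $O(1)$. The Efron–Stein inequality then gives convergence in probability, which is locally uniform in $t$ by monotonicity. Vitali's theorem, applied to the expected traces, gives analyticity.

**Lower orders.** If $A,B$ are linear maps from $\mathbb R^m$ to a Hilbert space and $A-B=E_1+E_2$, then
$$\|(I+AA^*)^{-1}-(I+BB^*)^{-1}\|_F\le\sqrt{2\operatorname{rank}E_1}+\|E_2\|_F. \tag{5}$$
Indeed, adding $E_1$ changes the inverse by an operator of norm at most 1 and rank at most $2\operatorname{rank}E_1$. When $E_1=0$, apply the resolvent identity with $AA^*-BB^*=AE_2^*+E_2B^*$ and $\|(I+AA^*)^{-1}A\|\le1/2$.

Given $\theta>0$, choose a large finite-dimensional space $V\subseteq H_1$. Project each Hoeffding component of order $j<k$ onto $V^{\otimes j}$. This splits
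$$P_{<k}\phi_i=\phi_i'+\phi_i'', \tag{6}$$
where all the $\phi_i'$ lie in one space of dimension $O(l^{k-1})=o(N)$. By dominated convergence, $V$ can be chosen so that $\mathbb E\|\phi_i''\|^2\le\theta$.

Since $\theta$ is arbitrary, (5) shows that replacing $\tilde r_i$ by $r_i$ changes $(I+tT)^{-1}$ by $o(\sqrt N)$ in expected Frobenius norm. As $\|\Pi\|_F=O(\sqrt N)$, the last claim follows. ∎

## B Ridge regression

*Proof of Theorem 1.* In this appendix $i$ indexes examples.

**Step 1: Leave one out.** Let $\Phi$ be the $n\times m$ matrix of responses, and put $R=(I+\Phi\Phi^\intercal/(\lambda N))^{-1}$. The vector of training residuals is $R\mathbf y$. The residual at example $i$, when that example is left out of training, is $(R\mathbf y)_i/R_{ii}$. Since the responses are bounded, $1\le R_{ii}^{-1}\le C$.

Averaging $\mathbf y\mathbf y^\intercal$ over the signs and the label noise gives
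$$Y=\zeta_0I+\sum_jY_j,\qquad (Y_j)_{ii'}=\binom lj^{-1}\sum_{|S|=j}g_j(\mathbf x^i_S)\,g_j(\mathbf x^{i'}_S).$$
The test error with $n-1$ examples is therefore
$$\tfrac1n\,\mathbb E\operatorname{tr}(YR\Lambda R),\qquad\Lambda=\operatorname{diag}(R_{ii}^{-2}). \tag{7}$$
It suffices to find the limit of (7).

The off-diagonal entries of $Y_j$ have second moment $\|g_j\|^4/\binom lj$. Its diagonal entries are bounded, with mean $\|g_j\|^2$ and variance $O(1/l)$. Hence
$$\mathbb E\|Y_k\|_F^2=O(N),\qquad\mathbb E\big\|Y_j-\|g_j\|^2I\big\|_F^2=o(N)\quad(j>k). \tag{8}$$

**Step 2: Quadratic forms concentrate.** Fix $\eta\in(0,1]$. To each example associate the vector
$$\mathbf u=N^{-1/2}\Big(\lambda^{-1/2}\,\tilde{\mathbf r},\ \eta^{1/2}\big(g_k(\mathbf x_S)\big)_{|S|=k}\Big)\in\mathbb R^{m+N}.$$
Its entries are bounded by $C/\sqrt N$.

By binomial tail bounds, with probability tending to one, each $k$-set lies in at most $\log l$ neighborhoods and each input lies in at most $(N/l)\log l$. Condition on such a network, and put $\Sigma=\mathbb E\,\mathbf u\mathbf u^\intercal$. Distinct entries of $\mathbf u$ are uncorrelated unless they share $k$ inputs. Bounding row sums gives $\|\Sigma\|\le C\log l/N$.

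Resample one input or one noise variable to obtain $\mathbf u'$. Let $P$ project onto the entries that depend on this variable, and let $\varrho$ be their number. For symmetric $B$ with $\|B\|\le1$,
$$\mathbb E\big[(\mathbf u-\mathbf u')^\intercal B(\mathbf u+\mathbf u')\big]^2\le\frac{C\varrho}N\,\mathbb E\|PB(\mathbf u+\mathbf u')\|^2\le\frac{C\varrho^2}N\|\Sigma\| .$$
Here $\varrho\le C(N/l)\log l$ for an input, and $\varrho\le1$ for a noise variable. The Efron–Stein inequality gives
$$\operatorname{Var}(\mathbf u^\intercal B\mathbf u)\le C\,l^{-1}\log^3l. \tag{9}$$
By symmetrizing, this holds for every $B$ with $\|B\|\le1$.

**Step 3: A deterministic equivalent.** Let $U$ have rows $\mathbf u_i^\intercal$. Put $Q=(I+U^\intercal U)^{-1}$ and $R^\eta=(I+UU^\intercal)^{-1}$. Let $Q_i$ be $Q$ with example $i$ removed, so that $R^\eta_{ii}=1/(1+\mathbf u_i^\intercal Q_i\mathbf u_i)$.

The matrix $Q_i-Q$ has trace norm at most 1. Thus $\operatorname{Var}(\operatorname{tr}\Sigma Q)\le Cn\|\Sigma\|^2\to0$. With $\tau=\mathbb E\operatorname{tr}\Sigma Q\le C$, (9) gives
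$$\mathbf u_i^\intercal Q_i\mathbf u_i-\tau\to0\quad\text{in }L^2. \tag{10}$$
Put $\bar n=n/(1+\tau)$ and $\bar Q=(I+\bar n\Sigma)^{-1}$. For deterministic $B$ with $\|B\|\le1$, the resolvent identity gives
$$\operatorname{tr}B(\bar Q-Q)=\sum_i\left[\frac{\mathbf u_i^\intercal Q_iB\bar Q\mathbf u_i}{1+\mathbf u_i^\intercal Q_i\mathbf u_i}-\frac{\operatorname{tr}\Sigma QB\bar Q}{1+\tau}\right]=o(N) \tag{11}$$
in $L^1$, by (9) and (10).

Write $\Sigma=\Gamma\Gamma^*$, where $\Gamma$ sends a function to its inner products with the entries of $\mathbf u$. Then $\Gamma^*\Gamma=(T/\lambda+\eta\Pi)/N$. With $\bar t=\bar n/(\lambda N)$, which is bounded above and away from zero,
$$I-Q=U^\intercal R^\eta U,\qquad I-\bar Q=\bar n\,\Gamma(I+\bar tT+\bar t\lambda\eta\Pi)^{-1}\Gamma^* .$$

Take $B=I$ in (11). By (10), $\operatorname{tr}(I-Q)=n-\operatorname{tr}R^\eta=n-\bar n+o(N)$. Proposition 5 then gives
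$$\beta-\lambda\bar t=F(\bar t)+O(\eta)+o_P(1).$$
Since $F$ is nondecreasing, $\bar t=t+O(\eta)+o_P(1)$, with $t$ as in the theorem.

Next let $B$ project onto the last $N$ entries, so that $UBU^\intercal=\eta Y_k$ and $\Gamma^*B\Gamma=\eta\Pi/N$. Dividing (11) by $\eta N$ gives
$$\tfrac1N\operatorname{tr}Y_kR^\eta=\lambda t\,e(t)+O(\eta)+o_P(1).$$

To pass from $R^\eta$ to $R$, first remove the term $\eta Y_k$ from $UU^\intercal$. This costs at most $\eta\|Y_k\|_F$ in Frobenius norm. Then restore the lower orders by applying (5) and (6) to $\Phi/\sqrt{\lambda N}$. Together these give $\mathbb E\|R-R^\eta\|_F^2\le C\eta^2N+o(N)$. Letting $l\to\infty$ and then $\eta\to0$, we obtain in probability
$$\frac1n\sum_i\Big(R_{ii}-\frac{\lambda t}\beta\Big)^2\to0,\qquad\frac1N\operatorname{tr}(Y_k+\zeta I)R\to\lambda t\,(e(t)+\zeta). \tag{12}$$

**Step 4: Orders at least $k$.** The trace in (12) is concave in $\lambda$ and its limit is differentiable, so its derivative converges too. We have $R^2=R-\lambda\,\partial_\lambda R$ and $dt/d\lambda=-t/(\lambda+F'(t))$. Therefore
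$$\frac1N\operatorname{tr}(Y_k+\zeta I)R^2\to\frac{\lambda^2t}{\lambda+F'(t)}\big(e(t)+te'(t)+\zeta\big).$$
The left side is bounded, so its expectation converges as well.

By (8), (12) and Cauchy–Schwarz, we may replace $\zeta_0I+\sum_{j\ge k}Y_j$ by $Y_k+\zeta I$ in (7). In that term we may then replace $\Lambda$ by $(\beta/\lambda t)^2I$. The result is (4).

**Step 5: Orders below $k$.** Let $j<k$, let $f_j$ be the order-$j$ part of (1), and let $\mathbf y_j$ hold its values on the examples. Its contribution to (7) is at most $C\,\mathbb E\|R\mathbf y_j\|^2/n$. For every $\mathbf a$,
$$\|R\mathbf y_j\|^2\le\|\mathbf y_j-\Phi\mathbf a\|^2+\lambda N\|\mathbf a\|^2 .$$
Choose $\mathbf a$ to minimize $\|f_j-\mathbf a^\intercal\mathbf r\|^2+\|\mathbf a\|^2$, which does not involve the examples. The contribution is then at most
$$C\,\mathbb E\Big\langle f_j,\Big(I+\sum_{\rm neurons}r\otimes r\Big)^{-1}f_j\Big\rangle .$$

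Discarding neurons only increases this quantity, so keep $\lfloor\alpha'\binom lj\rfloor$ of them. Apply Proposition 5 at order $j$ with $t=1$. The denominators in (2) are bounded, so the limit is at most
$$C\,\mathbb E\Big\langle g_j,\Big(I+c\sum_{\psi\in\Xi}\psi_{[j]}\otimes\psi_{[j]}\Big)^{-1}g_j\Big\rangle .$$
As $\alpha'\to\infty$, the sum divided by $\alpha'$ converges to $K_j$ in norm, by the law of large numbers. The bound is thus asymptotically at most $C\langle g_j,(I+MK_j)^{-1}g_j\rangle$ for every $M>0$. This tends to zero as $M\to\infty$, because $g_j$ is visible. ∎

## C Optimal degree results

Assume (B1)–(B3) throughout.

### C.1 From power to cost

Define
$$\widetilde W_k(d)=\mathbb E\left[\frac{\|P_k\psi\|^2}{\sigma^2+\|P_{\ge k}\psi\|^2}\;\middle|\;d\right].$$

**Lemma 6.** *For every $l$ and $D$, and for every fixed $d$,*
$$\frac{m^*(D)}N\ge\frac{(\epsilon^{-1}-1)\,\sigma^2}{W_k(D)},\qquad\limsup_{l\to\infty}\frac{m^*(d)}N\le\frac{\epsilon^{-1}-1}{\widetilde W_k(d)}.$$

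*Proof.* The best readout has error $\langle f,(I+\sigma^{-2}\sum_i\phi_i\otimes\phi_i)^{-1}f\rangle$. We have $\|f\|=1$ and $\mathbb E\langle f,\phi_i\rangle^2=W_k(D)/N$. By Jensen's inequality, the expected error is at least $(1+mW_k(D)/(N\sigma^2))^{-1}$. This proves the first bound.

For the second, apply Proposition 5 to noiseless neurons with $t=\sigma^{-2}$. The error tends to $\mathbb EG$, where $G=1/(1+\sum_{\psi\in\Xi}y_\psi)$ and $y_\psi$ denotes the scalar summand in (2). Mecke's formula for Poisson processes gives, with $y$ independent of $G$,
$$1-\mathbb EG=\alpha\binom dk\,\mathbb E\frac{yG}{1+yG}\ge\alpha\binom dk\,\mathbb E\frac y{1+y}\;\mathbb EG .$$
Also $y/(1+y)\ge\|\psi_{[k]}\|^2/(\sigma^2+\|P_{\ge k}\psi\|^2)$. Therefore
$$\mathbb EG\le\big(1+\alpha\widetilde W_k(d)\big)^{-1}, \tag{13}$$
which proves the second bound. ∎

### C.2 Where a neuron puts its power

**Proposition 7.** *As $k\to\infty$:*

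- *(a) $W_k(\lceil k/q\rceil)\ge k^{-s-1-o(1)}$, and $W_k(d)\le Ck^{-s-1}$ for all $d$.*
- *(b) There is $\gamma'>0$, depending on $\delta$, such that $W_k(d)\le Ck^{-s-1-\gamma'}$ for all unmatched $d$.*
- *(c) $W_k(d)\le Ck^{-s-3/2}$ for $d\ge Ck$, and $W_k(k)\le e^{-ck}$.*

*Proof.* We may assume $d\ge k\ge2$, since $W_k(d)=0$ for $d<k$. Write $X=d^{-1/2}\sum_jw_jx_j$. Let $\Delta=(p(1-p))^{-1/2}$ be the gap between the two input values, and put
$$v(u)=q\,\big(1-\operatorname{Re}\chi(\Delta u)\big),\qquad B(v)=\binom dkv^k(1-v)^{d-k}.$$

**An exact formula.** The function $e^{i\omega X}$ is a product of $d$ factors of modulus one. Averaged over its weight, each factor has variance $v(\omega/\sqrt d)$. Hence $\mathbb E\|P_ke^{i\omega X}\|^2=B(v(\omega/\sqrt d))$.

Since $P_k$ annihilates affine functions, $b\mapsto P_kh(X-b)$ has compact support. Its $(s+1)$th derivative is $\pm P_k$ applied to a point mass at $X$. Plancherel's theorem gives
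$$U_k(d):=\int_{\mathbb R}\mathbb E\|P_kh(X-b)\|^2\,db=\frac{d^{-s-1/2}}\pi\int_0^\infty\frac{B(v(u))}{u^{2s+2}}\,du . \tag{14}$$
Moreover, $W_k(d)\le\|\rho\|_\infty U_k(d)$.

**Upper bounds.** Choose $u_0>0$ so that $v(u)\asymp u^2$ and $v'(u)\asymp u$ on $(0,u_0]$. This interval contributes to (14) at most
$$Cd^{-s-1/2}\int_0^1v^{-s-3/2}B(v)\,dv=Cd^{-s-1/2}\,\frac{\Gamma(d+1)\,\Gamma(k-s-\frac12)}{\Gamma(d-s+\frac12)\,\Gamma(k+1)}\le Ck^{-s-3/2}.$$

The weights have a density, so $|\chi|<1$ away from zero. As $\chi\to0$, the values of $v$ on $[u_0,\infty)$ lie in some interval $[v_0,v_1]\subset(0,1)$. There the standard binomial bounds give
$$B(v)\le Cd^{-1/2},\qquad B(v)\le e^{-2d(v-k/d)^2}.$$
The first bound proves the upper estimate in (a). The second proves the first estimate in (c), for $d\ge2k/v_0$.

For (b), let $E=\{u\ge u_0:|v(u)-k/d|\le d^{-1/3}\}$. Outside $E$, we have $B(v(u))\le e^{-2d^{1/3}}$. If $d$ is unmatched, then $k/d$ is bounded away from $q=\lim_{u\to\infty}v(u)$. So for large $k$, the set $E$ lies in a fixed compact interval $[u_0,u_1]$.

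The function $v$ is analytic and nonconstant. Near each point of $[u_0,u_1]$, it therefore equals a constant plus or minus a positive integer power of a local coordinate. By compactness, $|E|\le Cd^{-\gamma'}$ for some $\gamma'\in(0,1/3]$, uniformly in the level $k/d$. The contribution of $E$ to (14) is at most $Cd^{-s-1-\gamma'}$, which proves (b).

If $d=k$, then $B(v)=v^k\le(\sup v)^{k-2}v^2$. Here $\sup v<1$ and $\int v^2u^{-2s-2}du<\infty$. This completes (c).

**Lower bound.** Let $d=\lceil k/q\rceil$ and fix $\eta>0$. Choose a smooth, real, compactly supported $\vartheta\ne0$ with $\vartheta^2\le\rho$. For $\omega\ge1$, integration by parts gives
$$J_\omega(z):=\int e^{i\omega b}\vartheta(b)h(z-b)\,db=\frac{e^{i\omega z}\vartheta(z)}{(i\omega)^{s+1}}+O\Big(\frac{1+|z|}{\omega^{s+2}}\Big).$$
By Plancherel's theorem, $W_k(d)\ge\frac1{2\pi}\int\mathbb E\|P_kJ_\omega(X)\|^2d\omega$. We claim that for large $d$,
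$$\mathbb E\big\|P_k\big[\vartheta(X)e^{i\omega X}\big]\big\|^2\ge cd^{-1/2}\qquad\text{for all }\omega\ge d^{1/2+\eta}. \tag{15}$$
Since $\mathbb EX^2=1$ and $1/\omega=o(d^{-1/4})$, the claim implies $\mathbb E\|P_kJ_\omega(X)\|^2\ge cd^{-1/2}\omega^{-2s-2}$ in this range. Integrating gives $W_k(d)\ge cd^{-s-1-(2s+1)\eta}$, which proves (a).

To prove (15), let $\tilde\vartheta$ be $\vartheta$ with its Fourier transform restricted to $[-\sqrt d,\sqrt d]$. Then $\|\vartheta-\tilde\vartheta\|_\infty=O(1/d)$, so it suffices to treat $\tilde\vartheta$. The left side of (15) becomes
$$\sum_{\mathbf x,\mathbf x'}\Pr(\mathbf x)\Pr(\mathbf x')\,K(\mathbf x,\mathbf x')\sum_{|A|=k}\prod_{j\in A}x_jx_j', \tag{16}$$
where $K(\mathbf x,\mathbf x')=\mathbb E_{\mathbf w}\big[\tilde\vartheta(X)\tilde\vartheta(X')e^{i\omega(X-X')}\big]$.

*Off-diagonal terms.* By Fourier inversion, $K$ is an integral over $|\tau|,|\tau'|\le\sqrt d$, against a measure of bounded total variation, of
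$$\prod_j\chi\left(\frac{(\omega+\tau)x_j-(\omega+\tau')x_j'}{\sqrt d}\right).$$
If $x_j\ne x_j'$, the argument has modulus at least $\Delta d^\eta-C$. That factor then has modulus at most $d^{-2}$.

Bound the sum over $A$ by $\prod_j(1+|x_jx_j'|)$. For one coordinate,
$$\sum_x\Pr(x)^2=1-q,\qquad\sum_x\Pr(x)^2x^2=q,\qquad |xx'|=1\ \text{ if }x\ne x'.$$
The terms of (16) with $\mathbf x\ne\mathbf x'$ thus total at most $C[(1+2qd^{-2})^d-1]=O(1/d)$ in modulus.

*Diagonal terms.* By symmetry these total $B(q)\,\mathbb E'\tilde\vartheta(X)^2$. Under $\mathbb E'$, the weights keep their law and the inputs are independent. The first $k$ inputs are active with probability $1/2$, and the others with probability $p^2/(1-q)$.

Because $k=qd+O(1)$, the expected number of active inputs is
$$d\,(q/2+p^2)+O(1)=pd+O(1).$$
Hence $\mathbb E'X\to0$. By the central limit theorem, $X$ converges to a centered nondegenerate Gaussian, so $\mathbb E'\tilde\vartheta(X)^2$ has a positive limit. Finally, $B(q)\ge cd^{-1/2}$ by Stirling's formula. This proves (15). ∎

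### C.3 Proofs of the results in Section 4

*Proof of Theorem 2.* By Proposition 7, the maximum $W^*=\max_dW_k(d)$ equals $k^{-s-1+o(1)}$ and is attained at a matched degree $d^*$. We claim that
$$\widetilde W_k(d^*)=(1-o(1))\,W^*/\sigma^2. \tag{17}$$
The Hoeffding decomposition gives $\|P_{\ge k}\psi\|^2\le k^{-1}\sum_j\mathbb E_{\mathbf x}\operatorname{Var}_{x_j}\psi$.

A step neuron is $\{0,1\}$-valued and monotone in each coordinate, so $\mathbb E_{\mathbf x}\operatorname{Var}_{x_j}\psi\le|\langle\psi,x_j\rangle|$. These terms sum to at most $\sqrt{d^*}$. Thus $\|P_{\ge k}\psi\|^2=O(k^{-1/2})$, which gives (17).

For a rectified linear neuron, the sum is at most $M=\|\mathbf w\|^2/d^*$, and the moments of $M$ are bounded uniformly in $k$. The event $M>\sqrt k$ therefore contributes less than any fixed power of $1/k$ to $W^*$. Off this event, $\|P_{\ge k}\psi\|^2\le k^{-1/2}$. Again (17) follows.

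By Lemma 6, for $l\ge l_0(k)$, both $m^*(d^*)$ and $m_{\rm opt}$ equal $(1+o(1))(\epsilon^{-1}-1)\sigma^2N/W^*$. This is part 1. The same lemma gives, uniformly in $D$,
$$m^*(D)/m_{\rm opt}\ge(1-o(1))\,W^*/W_k(D).$$
Proposition 7 now gives all the stated gaps, with $\gamma=\gamma'/2$.

If $D$ attains $m_{\rm opt}$, then $W_k(D)\ge(1-o(1))W^*$. Unmatched degrees have $W_k(d)=o(W^*)$ uniformly, so their total probability is $o(1)$. ∎

*Proof of Corollary 3.* The function $F$ is concave with $F(0)=0$, so $tF'\le F$. The prefactor in (4) is therefore at least 1. By Cauchy–Schwarz,
$$e+te'=\lim\tfrac1N\,\mathbb E\operatorname{tr}\Pi(I+tT)^{-2}\ge e^2 .$$
Jensen's inequality in (2) gives $1/e\le1+\alpha W_k(D)/(\sigma^2+t^{-1})$. From (3), $\alpha\sigma^2/(\sigma^2+t^{-1})\le F(t)\le\beta$. Together these prove the lower bound.

If $\alpha=\beta/2$, then $F\le\beta/2$ and hence $\lambda t\ge\beta/2$. The prefactor is then at most 2, and $t\to\infty$ as $\lambda\to0$. Since $e'\le0$, the limit (4) is at most $2e(t)$. The bound (13) applies to $e(t)$ with $\sigma^2+t^{-1}$ in place of $\sigma^2$. By (17), the stated $\beta$ gives $2e(t)<\epsilon$ for large $k$ and small $\lambda$. ∎

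*Proof of Proposition 4.* Chebyshev's inequality gives $\mathbb E\|P_kh(X-b)\|^2\le b^{-2}$, so
$$0\le U_k(d)-2b_0W_k(d)\le2/b_0\quad\text{for all }d.$$
Also $\widetilde W_k(d)\ge W_k(d)/(\sigma^2+1)$. By Lemma 6, it suffices to prove that $U_k(2k)>\sup_{d\ne2k}U_k(d)$ for $k=2,3$.

Here $v=(1-z)/2$ with $z=e^{-2u^2}$. For $J\sim\mathrm{Bin}(d,1/2)$, binomial thinning gives $B(v)=\mathbb E\binom Jk(1-z)^kz^{J-k}$. We also have $\int_0^\infty(1-z^j)u^{-2}du=\sqrt{2\pi j}$. Thus (14) becomes $U_k(d)=\sqrt{2/\pi}\,V_k(d)$, where
$$V_k(d)=\mathbb E\Big[\sqrt{J/d}\;\kappa(J)\Big],\qquad\kappa(J)=\binom Jk\frac1{\sqrt J}\left|\sum_{i=0}^k(-1)^i\binom ki\sqrt{J-i}\,\right|,$$
and $\kappa(J)=0$ for $J<k$. Evaluating these finite sums gives:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $V_2(d)$ | .1036 | .1477 | **.1553** | .1476 | | | |
| $V_3(d)$ | 0 | .0353 | .0670 | .0839 | **.0883** | .0853 | .0793 |

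To bound the remaining degrees, we show that $\kappa$ decreases on $J\ge k+1$. Put $y=1/J$, and let $Z$ be a sum of $k$ independent uniform variables on $[0,1]$. The integral form of a finite difference gives
$$\kappa(J)\propto\prod_{i<k}(1-iy)\cdot\mathbb E(1-Zy)^{1/2-k}.$$
Both $Z/(1-Zy)$ and $(1-Zy)^{1/2-k}$ increase with $Z$, and the first is convex. By Chebyshev's association inequality and Jensen's inequality,
$$\partial_y\log\kappa\ge\frac{(k-\frac12)\,k/2}{1-ky/2}-\sum_{i<k}\frac i{1-iy}.$$
For $k=2$ the right side equals $\frac1{2(1-y)}$. For $k=3$ and $y\le1/4$, it is at least $(3.75-1-2.5)/(1-3y/2)$. Both are positive, as required.

Using $\mathbb E\sqrt{J/d}\le1/\sqrt2$, we obtain
$$V_k(d)\le\frac{\kappa(k+1)}{\sqrt2}+\big(\kappa(k)-\kappa(k+1)\big)\sqrt{\frac kd}\,\binom dk2^{-d}.$$
The pair $(\kappa(k),\kappa(k+1))$ is $(.4142,.1669)$ for $k=2$ and $(.2826,.0930)$ for $k=3$. The right side decreases in $d$ for $d\ge2k$. It is below $.152$ at $(k,d)=(2,6)$ and below $.084$ at $(3,9)$. These values are smaller than $V_2(4)$ and $V_3(6)$, respectively. ∎
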